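# A Short Proof of the Asymptotic Guarantees for Active Anomaly Detection with Switching Latency

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known number of anomalies is to be found among $M$ processes, which are probed one at a time. Each anomaly costs the same amount per unit time until its state is declared, and each change of the probed process takes time $s$. Qin, Feng, Yang and Hu proposed the DMSC policy, with declaration threshold $B$, for this problem. Their theorems state that, as the error level vanishes, the policy is asymptotically optimal if $s=o(B)$ and order-optimal if $s=O(B)$. We give a short, self-contained proof of both. We assume known observation densities with positive, finite Kullback–Leibler divergences, and a prior under which every placement of the anomalies is possible. The lower bound follows from a change of measure and Chebyshev's sum inequality. The upper bound is one inequality valid on almost every sample path. For $M\ge3$, we also obtain order-optimality with no restriction on $s$.

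**Keywords:** anomaly detection; sequential testing; switching cost; change of measure

## 1. Introduction

Suppose that exactly $L$ of $M$ processes are abnormal. A decision-maker takes noisy observations from one process at a time and loses time whenever it moves to another. It must declare the state of every process reliably, while keeping the total waiting time of the abnormal ones small.

Since $L$ is known, the decision-maker can either confirm the anomalies one after another or clear all the normal processes. The DMSC policy of Qin, Feng, Yang and Hu [1] chooses one of these two plans in advance. To prove it optimal, one must show that no mixture of the plans does better, and that the policy loses little time on wrong guesses and switches. This paper gives a short argument for each point.

### 1.1. Related Work

The problem belongs to the theory of sequential tests of Wald [2] and to the sequential design of experiments of Chernoff [3]. Probing the most likely candidate is a classical search rule [4]. Cohen and Zhao [5] analyzed deterministic rules of this kind when all decisions are made at one common time. In [6], they treated the cumulative cost for processes with independent states, so that the number of anomalies is unknown. Policies with a bounded expected number of switches were studied for a Bayes risk in [7,8].

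The only earlier proof we know of the theorems considered here is that of [1]. Its upper bound divides the procedure into stages, introduces three last passage times in each stage, and imports tail estimates from [7]. Its lower bound applies a lemma of [6] and compares the two plans above, without treating policies that mix them. Table 1 compares that proof with ours.

**Table 1.** The two proofs.

| Step | In [1] | In this paper |
|---|---|---|
| Lower bound | Lemma from [6] and comparison of two plans | Change of measure and a sum inequality, for all policies |
| Observations and switches | Three last passage times per stage and lemmas from [7] | One pathwise count |
| Order-optimality | Separate calculations by case | The same two bounds |

The recent work closest in technique is by Xing and Fellouris [9]. They study successive declaration times with an unknown number of signals and no switching delay. They bound sample sizes by a policy-independent random variable whose moments are finite whenever the divergences are. Our variable $U$ is a variant of this device, which descends from the last passage times of [3].

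Two other ingredients are also known. Combining a change of measure with the strong law is a standard route to lower bounds; see [10]. The fact that a process with a positive log-likelihood ratio keeps being probed is a familiar feature of leader-following search.

### 1.2. Contributions

The policy and its two optimality statements are due to [1]. Our contribution is the proof, which rests on two observations.

- The least number of observations taken from a normal process can only grow with time, while the number of anomalies still waiting can only fall. Chebyshev's sum inequality then shows that mixing the two plans gains nothing to first order.
- There is an integrable random integer $K$, independent of the threshold, such that DMSC never switches to a process it has already observed $K$ times. After its $K$-th observation, a process is either abandoned or probed without interruption until it is declared.

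Apart from Chebyshev's sum inequality, the only outside results used are the strong law of large numbers and Ville's inequality. The latter states that a nonnegative martingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.

### 1.3. Organization

Section 2 sets up the model. Section 3 describes the policy and states the theorems. Section 4 discusses the threshold and the case of two processes, and Section 5 concludes. The complete proofs are in Appendix A.

## 2. System Model and Problem Formulation

### 2.1. System Model

Fix $1\le L<M$. The set $\mathcal H_1$ of abnormal processes is a random $L$-element subset of $\{1,\dots,M\}$, and each such subset has prior probability at least $\pi_0>0$. This holds, for example, if independent states with probabilities $\pi_m\in(0,1)$ are conditioned on there being $L$ anomalies. We write $P_A$ and $E_A$ for probability and expectation given $\mathcal H_1=A$.

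Given $\mathcal H_1$, the observations are independent, with known density $g$ for abnormal processes and $f$ for normal ones. We assume that
$$
D_1=D(g\|f)=\int g\log\frac gf,\qquad D_0=D(f\|g)=\int f\log\frac fg
$$
are positive and finite. This assumption and the positivity of the prior are left implicit in [1].

An observation takes one unit of time, and a switch takes $s\ge0$ units. A policy $\Gamma$ selects processes and makes declarations on the basis of past observations, possibly with randomization, and terminates almost surely. At time $\tau_m$ it declares process $m$ abnormal ($\delta_m=1$) or normal ($\delta_m=0$). For a fixed $c>0$, its expected cumulative cost is
$$
E(C|\Gamma)=c\,E\sum_{m\in\mathcal H_1}\tau_m. \tag{1}
$$

A policy is *admissible* at level $\alpha\in(0,1)$ if, for every $m$,
$$
P(\delta_m=1\mid m\notin\mathcal H_1)\le\alpha,\qquad P(\delta_m=0\mid m\in\mathcal H_1)\le\alpha. \tag{2}
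$$
Let $C^*$ be the infimum of (1) over admissible policies. Note that (2) implies
$$
P_A(\delta_m\text{ is wrong})\le\alpha/\pi_0\quad\text{for all }A\text{ and }m. \tag{3}
$$
All limits are taken as $\alpha\to0$, with $M,L,f,g,c$ and the prior fixed. The delay $s$ may depend on $\alpha$. We put $\lambda=\log(1/\alpha)$.

### 2.2. Notations

Draw an infinite sequence of observations for each process in advance, and let the $n$-th probe of that process reveal the $n$-th term. Let $Z_m(n)$ be the sum of the log-likelihood ratios $\log(g/f)$ of the first $n$ terms for process $m$. If $N_m(t)$ is the number of observations of $m$ made by time $t$, its *sum-LLR* is $S_m(t)=Z_m(N_m(t))$.

Under $P_A$, the normalized sums
$$
Y_m(n)=\begin{cases}Z_m(n)/D_1,&m\in A,\\ -Z_m(n)/D_0,&m\notin A\end{cases}
$$
are random walks whose steps have mean $1$. For $\varepsilon\in(0,1/2)$, let $U,V\ge0$ be the smallest values such that
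$$
(1-\varepsilon)n-U\le Y_m(n)\le(1+\varepsilon)n+V\quad\text{for all }m\text{ and all }n\ge0. \tag{4}
$$
Both are almost surely finite by the strong law. Neither depends on $\alpha$, on $s$ or on the policy.

Finally, put
$$
a_{\rm I}=\frac{L+1}{2D_1},\qquad a_{\rm II}=\frac{M-L}{D_0},\qquad a^*=\min(a_{\rm I},a_{\rm II}).
$$

## 3. The DMSC Policy

### 3.1. The DMSC Policy

The policy of [1] uses a threshold $B>0$ and the offset
$$
\Delta=\frac{s\,(2M-3L+1)D_0D_1}{(L+1)(M-L)B}.
$$

**Case I: $1/a_{\rm I}+\Delta\ge1/a_{\rm II}$.** Probe the undeclared process with the largest sum-LLR. Declare a process abnormal as soon as its sum-LLR is at least $B$. After $L$ such declarations, declare the others normal and stop.

**Case II: $1/a_{\rm I}+\Delta<1/a_{\rm II}$.** Probe the undeclared process with the smallest sum-LLR. Declare a process normal as soon as its sum-LLR is at most $-B$. After $M-L$ such declarations, declare the others abnormal and stop.

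Ties may be broken by any rule, and $\tau_{\rm end}$ denotes the termination time. As in [1], the threshold is chosen so that the policy is admissible and $B/\lambda\to1$. By Lemma A5, $B=\log(M/\alpha)$ is such a choice.

### 3.2. Example

Let $M=5$, $L=3$ and $D_0=D_1=1$, and neglect switching. To first order, Case I declares the anomalies at times $B,2B,3B$, and Case II declares all three at time $2B$. Both totals are $6B$.

Optimizing each declaration time separately would give $B+2B+2B=5B$. A sharp lower bound must therefore couple the declaration times. This is the role of Lemma A1.

### 3.3. Performance Analysis

#### 3.3.1. Performance Analysis for Scenario 1

In the first scenario, the switching delay is negligible compared with the threshold.

**Theorem 1** (Asymptotic optimality; Theorem 1 of [1]). *Under the assumptions of Sections 2.1 and 3.1, if $s=o(B)$, then*
$$
\lim_{\alpha\to0}\frac{E(C|\mathrm{DMSC})}{C^*}=1.
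$$
*Moreover, both costs are asymptotic to $cLa^*\log(1/\alpha)$.*

**Proof.** Appendix A.1 bounds $C^*$ from below, and Appendix A.2 bounds the cost of DMSC from above. Appendix A.3 shows that the two bounds agree. $\square$

#### 3.3.2. Performance Analysis for Scenario 2

In [1], the second scenario is defined by the boundedness of $s/B$, although it is denoted there by $s=\Omega(B)$. The next theorem covers that scenario and, when $M\ge3$, all larger delays.

**Theorem 2** (Order-optimality; extends Theorem 2 of [1]). *Under the assumptions of Sections 2.1 and 3.1, if $s=O(B)$, or if $M\ge3$ and $s$ is arbitrary, then*
$$
\limsup_{\alpha\to0}\frac{E(C|\mathrm{DMSC})}{C^*}<\infty.
$$

**Proof.** Both costs are of order $B+s$. See Appendix A.4. $\square$

## 4. Discussion

**The threshold.** The conclusions hold for every $B\sim\lambda$, including the approximation $B=\log((1-\alpha)/\alpha)$ of [1], even if (2) is not met exactly. The upper bound does not use admissibility. By Lemma A5, the policy is admissible at level $Me^{-B}$, whose logarithm is asymptotic to $-\lambda$. Lemma A2 at that level therefore gives the same first-order lower bound on its cost.

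**Two processes.** Theorem 2 cannot be extended to $M=2$ with $s/B\to\infty$. A sequential probability ratio test of process 1, with thresholds $\pm\lambda$, determines both states without switching. It is admissible by Ville's inequality, and its cost is $O(B)$ by (4) and Lemma A3.

On the other hand, with probability at least $\pi_0$, DMSC starts on a normal process in Case I or on an abnormal process in Case II. It must then either err or switch before the anomaly is declared. Its cost is thus at least $cs(\pi_0-o(1))$.

## 5. Conclusions

Both guarantees for DMSC follow from two deterministic inequalities, Lemmas A1 and A4, together with elementary estimates on random walks. No moment assumption beyond finite divergences is needed. The argument does use the common densities and the common cost rate, and it does not cover heterogeneous processes.

## Appendix A. Proofs of the Theorems

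### Appendix A.1. The Asymptotic Lower Bound on the Expected Cumulative Cost

We first show that enough observations for every abnormal–normal pair force a large total waiting time.

**Lemma A1.** *Let $\beta>0$. On any sample path of any policy, if*
$$
D_1N_m(\tau_m)+D_0N_j(\tau_m)\ge\beta\quad\text{for all }m\in A,\ j\notin A, \tag{A1}
$$
*then $\sum_{m\in A}\tau_m\ge La^*\beta$.*

**Proof.** Label the elements of $A$ as $1,\dots,L$ so that $\tau_1\le\dots\le\tau_L$, and put
$$
u_k=\min\Big\{1,\ \frac{D_0}{\beta}\min_{j\notin A}N_j(\tau_k)\Big\}.
$$
Then $0\le u_1\le\dots\le u_L\le1$. By time $\tau_k$, each normal process has been observed at least $\beta u_k/D_0$ times. By (A1), each process $i\le k$ has been observed at least $N_i(\tau_i)\ge\beta(1-u_i)/D_1$ times. Each observation takes one unit of time, so
$$
\frac{\tau_k}{\beta}\ge a_{\rm II}u_k+\frac1{D_1}\sum_{i\le k}(1-u_i).
$$

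Chebyshev's sum inequality states that $\sum_k x_ky_k\ge\frac1L\sum_k x_k\sum_k y_k$ for nonincreasing sequences of length $L$. Sum the last display over $k$, and apply the inequality with $x_k=L-k+1$ and $y_k=1-u_k$:
$$
\frac1\beta\sum_k\tau_k\ \ge\ \sum_k\Big[a_{\rm II}u_k+\frac{L-k+1}{D_1}(1-u_k)\Big]\ \ge\ \sum_k\big[a_{\rm II}u_k+a_{\rm I}(1-u_k)\big]\ \ge\ La^*.\qquad\square
$$

**Lemma A2.** *For arbitrary switching delays, $\liminf_{\alpha\to0}C^*/\lambda\ge cLa^*$.*

**Proof.** Fix an admissible policy, a set $A$, and indices $m\in A$ and $j\notin A$. Let $A'$ be $A$ with $m$ replaced by $j$. The selection rule is the same under both hypotheses. Hence the likelihood ratio of $P_A$ to $P_{A'}$ on the history up to the declaration of $m$ is $e^{R}$, where $R=S_m(\tau_m)-S_j(\tau_m)$. By (3), for every real $x$,
$$
P_A(R\le x)\le P_A(\delta_m=0)+e^xP_{A'}(\delta_m=1)\le(1+e^x)\alpha/\pi_0. \tag{A2}
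$$
For $x=(1-\varepsilon)\lambda$, the right side is at most $2\alpha^\varepsilon/\pi_0$. Also, by (4),
$$
R\le(1+\varepsilon)\big[D_1N_m(\tau_m)+D_0N_j(\tau_m)\big]+(D_0+D_1)V.
$$

Taking a union bound over the pairs $(m,j)$, we see that (A1) holds with $\beta=(1-2\varepsilon)\lambda/(1+\varepsilon)$, except on an event of probability at most
$$
\eta=2L(M-L)\alpha^\varepsilon/\pi_0+P_A\big((D_0+D_1)V>\varepsilon\lambda\big).
$$
This number does not depend on the policy, and it tends to $0$ with $\alpha$. Lemma A1 gives $E_A\sum_{m\in A}\tau_m\ge(1-\eta)La^*\beta$. Average over $A$, take the infimum over policies, and let $\alpha\to0$ and then $\varepsilon\to0$. $\square$

### Appendix A.2. The Expected Cumulative Cost of the DMSC Policy

**Lemma A3.** *$E_AU<\infty$.*

**Proof.** Let $X$ be a step of $Y_m$. Put $D=D_1$ if $m\in A$, and $D=D_0$ otherwise. Then $e^{-DX}$ is a likelihood ratio, so $E_Ae^{-DX}=1$. Consequently, $\psi(t)=E_Ae^{t(1-\varepsilon-X)}$ is finite on $[0,D]$.

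We have $\psi(0)=1$, and $\psi'(0+)=-\varepsilon$ by monotone convergence of the difference quotients. Choose $t>0$ with $\psi(t)<1$. Bounding a supremum by a sum gives
$$
E_A\exp\Big(t\sup_{n\ge0}\big[(1-\varepsilon)n-Y_m(n)\big]\Big)\le\sum_{n\ge0}\psi(t)^n<\infty.
$$
Thus $U$ is the maximum of $M$ integrable variables. $\square$

Define the integrable random integer
$$
K=1+\Big\lceil\Big(1+\frac{D_1}{D_0}+\frac{D_0}{D_1}\Big)\frac{U}{1-\varepsilon}\Big\rceil.
$$

**Lemma A4.** *Let $a=a_{\rm I}$ in Case I and $a=a_{\rm II}$ in Case II. For all $B>0$ and $s\ge0$, on every sample path with $U<\infty$, DMSC terminates and*
$$
\sum_{m\in A}\tau_m\le L\Big[\frac{aB}{1-\varepsilon}+(1+s)MK\Big]. \tag{A3}
$$

**Proof.** Consider Case I. Call the first $K$ observations of each process *early*, and any further ones *late*. Put $b=B/((1-\varepsilon)D_1)$.

*(i) Normal processes have no late observations.* While the policy runs, some abnormal process is undeclared, and its sum-LLR is at least $-D_1U$ by (4). A normal process observed $K$ times has sum-LLR at most $-D_0((1-\varepsilon)K-U)<-D_1U$. It is therefore never selected again.

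*(ii) An abnormal process observed $K$ times is probed without interruption until it is declared.* At any time, at most one undeclared process has a positive sum-LLR. This holds initially, and each observation changes only one sum-LLR, which is the positive one if there is one. An abnormal process observed $n\ge K$ times has sum-LLR at least $D_1((1-\varepsilon)n-U)>0$. It is therefore the strict leader for as long as it is undeclared.

*(iii) An abnormal process has at most $b$ late observations.* It receives an $(n+1)$-th observation only if $D_1((1-\varepsilon)n-U)\le Z_m(n)<B$. Since $K\ge1+U/(1-\varepsilon)$, this forces $n+1-K<b$.

By (i) and (ii), every switch is followed by an early observation. Switches and early observations thus take total time at most $(1+s)MK$. The late observations form uninterrupted blocks, at most one for each abnormal process. Each block has length at most $b$ and ends with the declaration of its process. Hence the policy terminates, and
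$$
\tau_{\rm end}\le(1+s)MK+Lb. \tag{A4}
$$
A $(k+1)$-th block can begin only after $k$ abnormal processes have been declared. The $k$-th smallest of the times $\tau_m$, $m\in A$, is therefore at most $(1+s)MK+kb$. Summing over $k$ gives (A3). This argument does not require the declarations to be correct.

Case II is Case I with $f$ and $g$ interchanged and $A$ replaced by its complement. This change leaves $Y_m$, $U$ and $K$ as they are. So (A4) becomes
$$
\tau_{\rm end}\le(1+s)MK+\frac{(M-L)B}{(1-\varepsilon)D_0}.
$$
Since $\tau_m\le\tau_{\rm end}$ for each of the $L$ abnormal processes, (A3) follows. $\square$

**Lemma A5.** *Under every $P_A$, the probability that DMSC makes any wrong declaration is at most $Me^{-B}$.*

**Proof.** In Case I, an error requires $\sup_nZ_j(n)\ge B$ for some $j\notin A$. For such $j$, the sequence $e^{Z_j(n)}$ is a nonnegative martingale started at $1$. Apply Ville's inequality and a union bound. Case II is symmetric. $\square$

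### Appendix A.3. Asymptotic Optimality of the DMSC Policy

Take expectations in (A3) and average over $A$. This gives
$$
E(C|\mathrm{DMSC})\le cL\Big[\frac{aB}{1-\varepsilon}+(1+s)M\,E K\Big], \tag{A5}
$$
where $EK$ is finite and does not depend on $\alpha$ or $s$.

If $s=o(B)$, then $\Delta\to0$, so the selected case has $a=a^*$ for all small $\alpha$. Divide (A5) by $\lambda$, and let $\alpha\to0$ and then $\varepsilon\to0$. Together with Lemma A2 and the admissibility of DMSC, this yields
$$
cLa^*\le\liminf_{\alpha\to0}\frac{C^*}{\lambda}\le\limsup_{\alpha\to0}\frac{E(C|\mathrm{DMSC})}{\lambda}\le cLa^*.
$$
Since $C^*\le E(C|\mathrm{DMSC})$, both ratios converge to $cLa^*$. This proves Theorem 1. $\square$

### Appendix A.4. Order-Optimality of the DMSC Policy

By (A5) with a fixed $\varepsilon$, we have $E(C|\mathrm{DMSC})=O(B+s)$ in either case. By Lemma A2, $B=O(C^*)$. This proves Theorem 2 when $s=O(B)$.

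For $M\ge3$, it remains to show that $s=O(C^*)$. Fix an admissible policy. Its first selection is independent of $\mathcal H_1$, so some process $i$ is selected first with probability at least $1/M$. (If the policy stops without probing, count it as selecting process 1.) Since $M\ge3$, we can choose $A$, $m\in A$ and $j\notin A$ with $i\notin\{m,j\}$.

If $i$ is selected first and $\tau_m<s$, then neither $m$ nor $j$ has been observed by time $\tau_m$, so $R=0$. By (A2) with $x=0$,
$$
P_A(\tau_m\ge s)\ge\frac1M-\frac{2\alpha}{\pi_0}.
$$
Hence $C^*\ge cs(\pi_0/M-2\alpha)$, which completes the proof. $\square$
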